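\documentclass[aps,prl,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\caH}{\mathcal H}
\newcommand{\caF}{\mathcal F}
\newcommand{\fB}{\mathfrak B}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theprop}{S\arabic{prop}}

\begin{document}

\title{A Tight Replica Law for Nonlinear Properties of Efficiently Preparable Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear property $\Tr(O\rho^{\otimes t})$ can be measured directly on $t$ replicas of an $n$-qubit state $\rho$. We ask what it costs when only $q\le t$ replicas can be measured jointly. For fixed $t$ and $q$, and for mixed states prepared by polynomial-size circuits, we determine the worst-case number of copies needed to estimate $B$ bounded observables to error $\epsilon$. Up to polylogarithmic factors, it is
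$\max\{d^{1-1/m}\fB^{1/m}\epsilon^{-2/m},\,\fB\epsilon^{-2}\}$,
where $d=2^n$, $m=t-q+1$ and $\fB=\min\{B,d\}$. This is the rate of collision-based nonlinear estimation, with the order lowered by exactly one for each additional replica. The law also holds for arbitrary states when there are enough observables, for example $B\ge\sqrt d$ at constant accuracy. Attaining it requires classical feedback: for every $q<t$ and sufficiently small $\epsilon$, nonadaptive protocols need nearly $d/\epsilon^2$ copies even for one observable. The results concern sample complexity, with no restriction on computation.
\end{abstract}

\maketitle

State moments, partial-transpose moments, virtually purified expectation values, and the acceptance probabilities of few-copy property tests are all built from quantities $\Tr(O\rho^{\otimes t})$ with $\|O\|\le1$. A processor that holds $t$ replicas of $\rho$ estimates such a quantity from $\mathcal O(\epsilon^{-2})$ runs. A smaller processor needs more runs, and their number can grow with the dimension $d$. How many copies does a missing replica cost?

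The answer is known for particular observables. Li, Chen, Qin, Yang and Zhou~\cite{CBNE} introduced \emph{collision-based nonlinear estimation} (CBNE), a nonadaptive single-copy protocol. It estimates $\Tr(O\rho^m)$ from a number of copies of order
\begin{equation}\label{eq:F}
F_m(\fB):=\max\left\{\frac{d^{1-1/m}\,\fB^{1/m}}{\epsilon^{2/m}},\ \frac{\fB}{\epsilon^2}\right\},
\end{equation}
where, in their setting, $\fB$ is determined by the Frobenius norm of the traceless part of $O$. Liu~\cite{Liu} proved that the resulting exponent $1-1/t$ is optimal for nonadaptive estimation of $\Tr(\rho^t)$, and that feedback lowers it to $h/(h+1)$ with $h=\lceil\log_2t\rceil$. Ye, Liu and Deng~\cite{YLD} showed that $\Tr(\rho^t)$ costs about $\sqrt d$ copies for every number of replicas from $\lceil t/2\rceil$ to $t-1$. Related separations appear in Refs.~\cite{CCHL2,NTGK,Zeng}. For $B$ \emph{linear} observables, which is the problem of shadow tomography~\cite{Aar18}, the worst-case single-copy cost is $\min\{B,d\}/\epsilon^2$ up to logarithms~\cite{CCHL}. References~\cite{CGY,CGZ} refine this and treat few-copy measurements.

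General $t$-copy observables are less well understood. The sublinear protocols above use the permutation structure of their targets, whereas classical shadows~\cite{HKP} apply to every observable but need of order $d/\epsilon^2$ copies. Anshu, Landau and Liu raised the problem for arbitrary two-party observables~\cite{ALL}. Reference~\cite{CBNE} closes with three related directions: general functions $\Tr(O\rho^{\otimes t})$, schemes with limited collective operations, and lower bounds.

In this work, we answer these three questions together for states of polynomial circuit complexity. The worst-case cost of estimating $B$ observables of order $t$ with $q$ replicas is Eq.~\eqref{eq:F} with $m=t-q+1$ and $\fB=\min\{B,d\}$. Although the CBNE rate can be beaten for moments, it is therefore the true rate of general nonlinear estimation on these states. For arbitrary states we prove the same law once $B$ exceeds an explicit threshold. Below that threshold our bounds for arbitrary states do not match.

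\emph{Setting and main result}---
Let $\caH$ be the space of $n$ qubits and $d=2^n$. We are given Hermitian operators $O_1,\dots,O_B$ on $\caH^{\otimes t}$ with $\|O_b\|\le1$. The task is to estimate every $\Tr(O_b\rho^{\otimes t})$ to additive error $\epsilon$, with overall success probability at least $2/3$.

A \emph{$q$-replica protocol} performs a sequence of POVMs, each on at most $q$ fresh copies. Each POVM may depend on the observables and on earlier outcomes, and only classical information is kept between measurements. The cost is the largest total number of copies used. A \emph{$G$-gate state} is obtained from qubits initialized in $|0\rangle$ by applying at most $G$ two-qubit channels and discarding ancillas. This includes outputs of locally noisy circuits and reduced states of larger systems.

Throughout, $t$ and $q$ are fixed, constants may depend on them, and $n$ is sufficiently large. The symbols $\tO$ and $\widetilde\Theta$ hide polynomial factors in $\log d$, $\log B$, $\log(1/\epsilon)$ and, when a failure probability $\delta$ is specified, $\log(1/\delta)$.

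\begin{theorem}\label{thm:law}
Let $1\le q\le t$ and $m=t-q+1$. There is a constant $c_t$ such that the following holds for every fixed polynomial $G(n)\ge c_tn^2$, all $B\ge1$ and all $0<\epsilon\le1/6$. On $G(n)$-gate states, the optimal cost of a $q$-replica protocol, in the worst case over $O_1,\dots,O_B$, is
\begin{equation}
\widetilde\Theta\big(F_m(\fB)\big),\qquad \fB=\min\{B,d\}.
\end{equation}
\end{theorem}

For these states, the theorem has three consequences (see Table~\ref{tab:compare} in the End Matter for a comparison with earlier bounds).

\textbf{First}, one observable at constant accuracy costs $\widetilde\Theta(d^{1-1/(t-q+1)})$ copies. Only the number of missing replicas matters: one costs $d^{1/2}$, two cost $d^{2/3}$, three cost $d^{3/4}$, and so on. Every additional replica gives a polynomial saving in $d$, so the plateaus found for moments~\cite{Liu,YLD} are absent in the worst case.

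\textbf{Second}, many observables can share most of the cost. At constant accuracy, it grows only as $B^{1/m}$ and remains sublinear in $d$ whenever $B\le d^{1-\Omega(1)}$. The case $t=q=1$ recovers the known law for linear observables~\cite{CCHL}.

\textbf{Third}, when $\epsilon^2\le\fB/d$, the cost is $\widetilde\Theta(\fB/\epsilon^2)$ for every $q$. At this precision, single-copy measurements match the worst-case performance of $t$-replica measurements up to polylogarithmic factors.

\emph{Estimation by centering}---
To explain the protocol, put $s=t-q$ and form independent classical-shadow estimates $\hat\rho_1,\dots,\hat\rho_s$, each from about $d/r$ copies. Here $r\ge1$ is a parameter. We insert these estimates in place of the missing replicas and measure the $q$-copy observable
\begin{equation}\label{eq:Q}
Q=\Tr_{1,\dots,s}\big[O\,(\hat\rho_1\otimes\cdots\otimes\hat\rho_s\otimes\openone^{\otimes q})\big].
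\end{equation}
This gives an unbiased estimator whose shot noise is $\mathcal O(r^s)$ per run. If shot noise were the only error, the total cost would be $d/r+Br^s/\epsilon^2$, and optimizing $r$ would give Eq.~\eqref{eq:F}.

The difficulty is the error $\xi_i=\hat\rho_i-\rho$ in the shadows, which repeated measurement of $Q$ does not reduce. For each nonempty $S\subseteq\{1,\dots,s\}$, the estimator has an error term with $\xi_i$ on the copies in $S$ and $\rho$ on the others. Its variance is at most $r^{|S|}$ times the squared normalized Frobenius norm of the partial expectation
\begin{equation}\label{eq:partial}
O[\rho]_S:=\Tr_{\bar S}\big[O\,(\openone_S\otimes\rho^{\otimes\bar S})\big].
\end{equation}
Since that norm can be of order one, the variance can be much larger than one when $r\gg1$.

We remove these terms before taking the shadows. We find a known state $\sigma$ with $O[\sigma]_S\approx O[\rho]_S$ and subtract $O[\sigma]_S\otimes\openone$ from $O$. The subtracted observable has lower order and is estimated recursively. To find $\sigma$, we use Gaussian linear sketches of $O[\rho]_S$. Each sketch is itself the expectation of an observable on only $t-|S|$ copies, with logarithmically bounded norm. It must be estimated to the finer accuracy $\epsilon r^{-|S|/2}$, but its lower order compensates exactly:
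\begin{equation}\label{eq:balance}
\frac{r^{\,s-|S|}}{(\epsilon r^{-|S|/2})^2}=\frac{r^s}{\epsilon^2}.
\end{equation}
The search for $\sigma$ is shared among the $B$ observables, so the complexity of the state is added to $B$ rather than multiplied by it.

The expansion used here is Hoeffding's decomposition~\cite{Hoeffding}. Subtracting an approximation to reduce variance is also the idea of common randomized measurements~\cite{CRM}. Our protocol learns only the partial expectations it needs, and it verifies them.

\emph{From bounded complexity to arbitrary states}---
The same protocol works without a promise on the state, because the number of sketches can also be bounded in terms of their accuracy alone. Define
\begin{equation}\label{eq:Bstar}
B_*:=\max\Big\{\big(d^{m-1}/\epsilon^2\big)^{1/(2m-1)},\ \epsilon^{-2}\Big\}.
\end{equation}
The following guarantee is proved in Supplementary Material (SM) Secs.~S2 and S3.

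\begin{theorem}\label{thm:upper}
Let $\caF$ be a known finite family of states and put $H=\ln|\caF|$, or let $\caF$ be the set of all states and put $H=\infty$. For $0<\epsilon,\delta\le1/2$, there is a $q$-replica protocol of cost
\begin{equation}
\tO\big(F_m(\beta)\big),\qquad \beta=\min\big\{d,\ B+\min\{H,B_*\}\big\},
\end{equation}
that estimates all $B$ values to error $\epsilon$ with probability at least $1-\delta$ whenever $\rho\in\caF$. For $\rho\notin\caF$, with probability at least $1-\delta$ it either gives equally accurate estimates or aborts.
\end{theorem}

\emph{Matching lower bound}---
The hard states are noisy versions of maximally mixed states on random subspaces of dimension $d/r$. The $t$-fold tensor powers of $r^t/2$ such subspaces fill at most half of $\caH^{\otimes t}$, so one $t$-copy projector recognizes all of them. With $B$ observables and accuracy $\epsilon$, a list of about $M=Br^t/\epsilon^2$ states can be told apart from $\openone/d$. In contrast, every $q$-copy measurement gains average information only $\tO(r/d+r^q/M)$ on this list. Balancing the two terms gives the next theorem (see SM Sec.~S4).

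\begin{theorem}\label{thm:lower}
For $B\ge1$ and $0<\epsilon\le1/6$, there are observables $O_1,\dots,O_B$ for which every $q$-replica protocol has cost $\Omega\big(F_m(\min\{B,d\})/n^4\big)$. This holds even if $\rho$ is promised to be a $c_tn^2$-gate state.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} imply Theorem~\ref{thm:law}. They also show that \emph{the same law holds for arbitrary states whenever $B\ge\min\{B_*,d\}$}. At constant accuracy, $B\ge\sqrt d$ is enough for every $t$ and $q$. Moreover, for $q=B=1$ and $t\ge4$, Theorem~\ref{thm:lower} exceeds the adaptive cost of the $t$-th moment~\cite{Liu} by a power of $d$. Moments are therefore not the hardest properties of their order.

\emph{The role of feedback}---
CBNE needs no feedback, while our protocol does. This is unavoidable for general observables. Call a protocol nonadaptive if all its POVMs are chosen, possibly at random, before any outcome is seen.

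\begin{theorem}\label{thm:nonadaptive}
Let $q<t$ and $0<\epsilon\le(q+1)^{-(q+1)}/6$. There is a single observable on $t$ copies for which every nonadaptive $q$-replica protocol has cost $\Omega\big(d/(n^3\epsilon^2)\big)$, even on $\mathcal O(n^2)$-gate states.
\end{theorem}

The proof is in SM Sec.~S5. Single-copy shadows attain $\tO(d/\epsilon^2)$ nonadaptively. Without feedback, $t-1$ replicas are thus essentially no better than one in the worst case.

\emph{Conclusion}---
On efficiently preparable states, one formula gives the worst-case cost of nonlinear estimation in terms of the dimension, order, number of replicas, number of observables and accuracy.

Several questions remain. First, for arbitrary states and $B<\min\{B_*,d\}$, a gap is left. For one observable at constant accuracy, our bounds place the exponent between $1-1/m$ and $1-1/(2m-1)$. Second, neither the search for $\sigma$ nor the measurement of $Q$ is claimed to be computationally efficient. Finally, we do not treat processors that keep quantum information while reloading registers, a stronger model studied in Ref.~\cite{Memory}.

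\section*{End Matter}

\emph{Comparison with previous works}---
Table~\ref{tab:compare} lists the dimension dependence of the closest results.

\begin{table}[h]
\caption{Copy complexity at sufficiently small constant accuracy, omitting polylogarithmic factors. Here $m=t-q+1$, $h=\lceil\log_2t\rceil$ and $\fB=\min\{B,d\}$. Each entry is both an upper bound and a worst-case lower bound.}
\label{tab:compare}
\begin{tabular}{llll}
\hline\hline
Target & Measurements & States & Copies\\
\hline
$\Tr(\rho^t)$~\cite{CBNE,Liu} & $q=1$, nonadaptive & all & $d^{1-1/t}$\\
$\Tr(\rho^t)$~\cite{Liu} & $q=1$, adaptive & all & $d^{h/(h+1)}$\\
$\Tr(\rho^t)$~\cite{YLD} & $\lceil t/2\rceil\le q<t$, adaptive & all & $d^{1/2}$\\
$B$ linear observables~\cite{CCHL} & $q=1$, adaptive & all & $\fB$\\
\hline
$B$ observables of order $t$ (this work) & $q\le t$, adaptive & polynomial circuits & $d^{1-1/m}\fB^{1/m}$\\
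$B\ge\sqrt d$ observables of order $t$ (this work) & $q\le t$, adaptive & all & $d^{1-1/m}\fB^{1/m}$\\
One observable of order $t$ (this work) & $q<t$, nonadaptive & either class & $d$\\
\hline\hline
\end{tabular}
\end{table}

\emph{Complete protocol}---
The input consists of $B$ observables of order $k$ and a parameter $r$. If $k\le q$, measure each observable directly. Otherwise put $s=k-q$, initialize $T_b=O_b$, and proceed as follows.
\begin{enumerate}
\item Go through the nonempty sets $S\subseteq\{1,\dots,s\}$ in order of nonincreasing size. For each $S$, use recursive calls of order $k-|S|$ to find states $\sigma_b$ with $T_b[\sigma_b]_S\approx T_b[\rho]_S$ (Lemma~\ref{lem:cal}). Replace $T_b$ by $T_b-T_b[\sigma_b]_S\otimes\openone$.
\item Estimate the observables $O_b-T_b$, which act on only $s$ copies, by one recursive call.
\item Take $s$ fresh shadow estimates, common to all $b$. For each $b$, repeatedly measure the observable in Eq.~\eqref{eq:Q} with $T_b$ in place of $O$, and average the outcomes.
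\item Repeat Step 3 logarithmically many times, take medians, and add the results of Step 2.
\end{enumerate}

\newpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{S1. Preliminaries}

Write $\tau=\openone/d$ and $[s]=\{1,\dots,s\}$. For a Hermitian operator $X$ on $\caH^{\otimes j}$, let $\|X\|_\tau^2=d^{-j}\Tr(X^2)$. We use the partial expectation of Eq.~\eqref{eq:partial} for operators on any number of copies. It is a unital positive map, so $\|T[\sigma]_S\|\le\|T\|$ for every state $\sigma$.

A Hermitian operator $T$ on $\caH^{\otimes j}\otimes\mathcal K$ has an expansion in the Pauli strings $P$ on $\caH^{\otimes j}$,
\begin{equation}\label{eq:pauli}
T=\sum_PP\otimes A_P,\qquad \sum_PA_P^2=d^{-j}\Tr_{1,\dots,j}(T^2)\le\|T\|^2\openone,
\end{equation}
with Hermitian $A_P$. We use four standard results.

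\emph{(a) Classical shadows}~\cite{HKP}. A random Clifford measurement of one copy yields a Hermitian snapshot $\hat\rho$ with $\Tr\hat\rho=1$ and $\E\hat\rho=\rho$. For every Hermitian $X$, the variance of $\Tr(X\hat\rho)$ is at most $3\Tr(X^2)$.

\emph{(b) Matrix series}~\cite{Tropp}. Let $A_i$ be fixed Hermitian $D\times D$ matrices with $\|\sum_iA_i^2\|\le v$. Let $g_i$ be independent standard Gaussians or independent uniform signs. Then
\begin{equation}
\Pr\Big\{\Big\|\sum_ig_iA_i\Big\|\ge u\Big\}\le2De^{-u^2/(2v)},\qquad
\E\,\lambda_{\max}\Big(\sum_ig_iA_i\Big)\le\sqrt{2v\ln D}.
\end{equation}

\emph{(c) Uniform convergence}~\cite{MRT}. For a class of $[0,1]$-valued functions, i.i.d.\ samples $Z_1,\dots,Z_\nu$ and independent uniform signs $\varepsilon_i$, put $\mathcal R=\E\sup_f\nu^{-1}\sum_i\varepsilon_if(Z_i)$. With probability at least $1-\delta$, every $f$ in the class satisfies
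\begin{equation}\label{eq:rad}
\E f\le\frac1\nu\sum_if(Z_i)+2\mathcal R+\sqrt{\frac{\ln(1/\delta)}{2\nu}}.
\end{equation}
A class of at most $e^H$ functions has $\mathcal R\le\sqrt{2H/\nu}$. Composing a real-valued class with a fixed $L$-Lipschitz function multiplies $\mathcal R$ by at most $L$.

\emph{(d) Approximate designs}~\cite{BHH}. For fixed $k$, there is an ensemble of circuits with $\mathcal O(n^2)$ two-qubit gates whose $k$-fold twirl lies between $1-1/d$ and $1+1/d$ times the Haar twirl in the completely positive order. The same then holds for all lower orders.

\begin{lemma}\label{lem:noise}
Let $r>0$. Let $\hat\rho_1,\dots,\hat\rho_j$ be independent averages of $\lceil3d/r\rceil$ snapshots each, and put $\xi_i=\hat\rho_i-\rho$. For $T$ as in Eq.~\eqref{eq:pauli}, the operator $X=\Tr_{1,\dots,j}[T(\xi_1\otimes\cdots\otimes\xi_j\otimes\openone)]$ satisfies
\begin{equation}
\E X^2\le r^j\sum_PA_P^2.
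\end{equation}
In particular, $\E X^2\le r^j\|T\|_\tau^2$ when $\mathcal K=\mathbb C$.
\end{lemma}

\begin{proof}
By (a), $\E[\sum_Pc_P\Tr(P\xi_i)]^2\le r\sum_Pc_P^2$ for all real coefficients $c_P$, where $P$ ranges over Pauli strings on one copy. Now write $X=\sum_Px_PA_P$ with $x_P=\prod_i\Tr(P_i\xi_i)$. By independence, the real matrix $\Sigma_{PP'}=\E x_Px_{P'}$ is a tensor product of $j$ positive matrices of norm at most $r$. Hence $r^j\openone-\Sigma\ge0$. Diagonalizing this matrix expresses $r^j\sum_PA_P^2-\E X^2$ as a sum of squares of Hermitian operators.
\end{proof}

We will expand $\bigotimes_i(\rho+\xi_i)$ into terms indexed by the set $S$ of positions that carry $\xi_i$. Products of terms with different $S$ have mean zero, because some independent centered factor $\xi_i$ occurs in only one of them.

\section*{S2. Learning the partial expectations}

Fix $\caF$ and $H$ as in Theorem~\ref{thm:upper}. Call a procedure \emph{reliable} with failure probability $\delta$ if the following two conditions hold:
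\begin{enumerate}
\item[(i)] for every $\rho$, it returns an incorrect output with probability at most $\delta$;
\item[(ii)] for $\rho\in\caF$, it returns a correct output with probability at least $1-\delta$.
\end{enumerate}
A procedure may abort, and it does so whenever one of its subroutines aborts.

The next lemma reduces the learning of partial expectations to estimation at a lower order. Its fitting step is a generalization argument in the spirit of Aaronson's learning theorem~\cite{Aar07}.

\begin{lemma}\label{lem:cal}
Let $T_1,\dots,T_B$ be Hermitian operators of norm at most one on $\caH^{\otimes k}$. Let $\emptyset\ne S\subsetneq[k]$, $l=k-|S|$ and $0<\eta\le1/2$. There is a reliable procedure that finds states $\sigma_b$ with
\begin{equation}
e_b(\sigma_b)\le16\eta\quad\text{for all }b,\qquad
e_b(\sigma):=\big\|T_b[\sigma]_S-T_b[\rho]_S\big\|_\tau.
\end{equation}
It accesses $\rho$ only through $\mathcal O(\log 2B)$ calls to a reliable estimation protocol of order $l$. Each call has $\tO(B+\min\{H,\eta^{-2}\})$ observables of norm at most one, accuracy $\eta/\tO(1)$, and failure probability $\delta/\mathcal O(\log2B)$. Here $\tO$ also hides powers of $\log(1/\eta)$.
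\end{lemma}

\begin{proof}
Expand $T_b=\sum_PP\otimes A_{b,P}$, with $P$ acting on $S$. A \emph{sketch} of $b$ is the $l$-copy observable $A=\sum_Pg_PA_{b,P}$, where the $g_P$ are independent standard Gaussians. Since $\|\sum_Pc_PP\|_\tau^2=\sum_Pc_P^2$, every fixed $\sigma$ satisfies
\begin{equation}\label{eq:gauss}
\Tr\big[A(\sigma^{\otimes l}-\rho^{\otimes l})\big]\sim\mathcal N\big(0,e_b(\sigma)^2\big).
\end{equation}
By Eq.~\eqref{eq:pauli} and (b), all sketches drawn below have norm $\tO(1)$, except with a probability that we include in the failure budget. We abort if this bound fails. After rescaling, one call therefore estimates any batch of sketches to error $\eta$.

Maintain a set $\mathcal U$ of unfinished indices, initially $[B]$. A round has two steps.

\emph{Fit.} Draw $\nu$ independent sketches $A_1,\dots,A_\nu$, each of a uniformly random index in $\mathcal U$, and obtain estimates $\hat a_i$ of their expectations. Choose any $\sigma\in\caF$ with $|\Tr(A_i\sigma^{\otimes l})-\hat a_i|\le\eta$ for all $i$. Abort if there is none.

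\emph{Verify.} For each $b\in\mathcal U$, draw an odd number $\mathcal O(\log(B/\delta'))$ of fresh sketches of $b$. Estimate all of them in one call. Let $\mu_b$ be the median of $|\Tr(A\sigma^{\otimes l})-\hat a|$ over the sketches of $b$. If $\mu_b\le7\eta$, set $\sigma_b=\sigma$ and remove $b$ from $\mathcal U$.

Stop when $\mathcal U$ is empty, and abort if this has not happened after $\lfloor\log_2B\rfloor+1$ rounds. Each call and each concentration event is given failure probability $\delta'=\delta/\mathcal O(\log2B)$. By a union bound, we may assume that none fails.

Consider verification first. For a standard Gaussian $g$, we have $\Pr\{|g|\le1/2\}<0.4$ and $\Pr\{|g|\le1\}>0.6$. The fresh sketches are independent of $\sigma$. Equation~\eqref{eq:gauss} and Hoeffding's inequality thus give
\begin{equation}
\tfrac12e_b(\sigma)-\eta\le\mu_b\le e_b(\sigma)+\eta\qquad\text{for all }b\in\mathcal U.
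\end{equation}
Every accepted index has $e_b(\sigma)\le16\eta$, and every index with $e_b(\sigma)\le6\eta$ is accepted. This proves (i), without any assumption on $\rho$.

Now let $\rho\in\caF$. The fitting step has a solution, namely $\rho$. Define the $\eta^{-1}$-Lipschitz function $\phi(u)=\min\{1,\max\{0,|u|/\eta-2\}\}$ and the class
\begin{equation}
f_\sigma(A)=\phi\big(\Tr[A(\sigma^{\otimes l}-\rho^{\otimes l})]\big),\qquad\sigma\in\caF.
\end{equation}
Conditional on the sampled indices, $\sum_i\varepsilon_iA_i$ is a Gaussian matrix series with variance parameter at most $\nu$. The term involving $\rho$ does not depend on $\sigma$ and averages to zero over the signs. By (b) and (c),
\begin{equation}
\mathcal R\le\frac1{\eta\nu}\,\E\,\lambda_{\max}\Big(\sum_i\varepsilon_iA_i\Big)\le\frac1\eta\sqrt{\frac{2l\ln d}{\nu}},
\qquad\text{and also}\qquad
\mathcal R\le\sqrt{\frac{2H}{\nu}}.
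\end{equation}
Choose $\nu=\mathcal O(\min\{H,n/\eta^2\}+\log(1/\delta'))$ so that the last two terms of Eq.~\eqref{eq:rad} sum to less than $0.3$. That inequality is uniform in $\sigma$, so it applies to the state selected from the data. For this state, $f_\sigma(A_i)=0$ for every $i$, and hence $\E f_\sigma<0.3$.

If $e_b(\sigma)>6\eta$, then a sketch of $b$ has $f_\sigma=1$ with probability greater than $0.6$, by Eq.~\eqref{eq:gauss}. Fewer than half of the indices in $\mathcal U$ can therefore have $e_b(\sigma)>6\eta$. Each round at least halves $|\mathcal U|$, which proves (ii).
\end{proof}

\section*{S3. Performance of the centering protocol}

\subsection*{A. The recursion}

\begin{prop}\label{prop:rec}
Fix $q$ and $k$, let $1\le r\le d$, and put $\Lambda=r^{\max\{k-q,0\}}/\epsilon^2$. There is a reliable $q$-replica protocol that estimates $B$ observables of order $k$ and norm at most one to error $\epsilon$, at cost
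\begin{equation}\label{eq:cost}
\tO\Big(\frac dr+\big(B+\min\{H,\Lambda\}\big)\Lambda\Big).
\end{equation}
The hidden factors do not depend on $r$ or $\caF$.
\end{prop}

\begin{proof}
We use induction on $k$, with $r$ fixed. If $k\le q$, direct measurement and Hoeffding's inequality give cost $\tO(B/\epsilon^2)$. Suppose that $s=k-q\ge1$. We suppress the index $b$; each step is carried out for all $B$ observables together.

\emph{Centering.} List the nonempty subsets of $[s]$ as $S_1,\dots,S_J$ in order of nonincreasing size, where $J=2^s-1$. Starting from $T_0=O$, define
\begin{equation}
R_i=T_{i-1}[\sigma_i]_{S_i},\qquad T_i=T_{i-1}-R_i\otimes\openone_{\bar S_i}.
\end{equation}
For any choice of states $\sigma_i$, we have $\|R_i\|\le2^{i-1}$ and $\|T_i\|\le2^i$. We obtain $\sigma_i$ by applying Lemma~\ref{lem:cal} to $2^{-J}T_{i-1}$ with $\eta_i=c\,\epsilon r^{-|S_i|/2}$. For a small enough constant $c$, this gives
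\begin{equation}\label{eq:centered}
\big\|T_i[\rho]_{S_i}\big\|_\tau^2=\big\|T_{i-1}[\rho]_{S_i}-R_i\big\|_\tau^2\le\frac{\epsilon^2}{80J\,r^{|S_i|}}.
\end{equation}

Put $T=T_J$. The difference $O-T=\sum_iR_i\otimes\openone$ acts only on the first $s<k$ copies and has norm at most $2^J$. One recursive call estimates its expectation to error $\epsilon/2$. It remains to estimate $\Tr(T\rho^{\otimes k})$. From now on we condition on the data that determined $T$.

\emph{Error from the shadows.} Take fresh $\hat\rho_1,\dots,\hat\rho_s$ as in Lemma~\ref{lem:noise}, and define $Q$ by Eq.~\eqref{eq:Q} with $T$ in place of $O$. Writing $\xi_S=\bigotimes_{j\in S}\xi_j$, we have
\begin{equation}
\Tr(Q\rho^{\otimes q})-\Tr(T\rho^{\otimes k})=\sum_{i=1}^J\Tr\big[T(\xi_{S_i}\otimes\rho^{\otimes\bar S_i})\big].
\end{equation}
If $j>i$, the ordering implies $S_i\not\subseteq S_j$. Then $R_j\otimes\openone$ acts as the identity on some copy in $S_i$. The operator $\xi$ on that copy is traceless, so $R_j$ contributes nothing to the $i$th term. Consequently that term equals $\Tr(T_i[\rho]_{S_i}\,\xi_{S_i})$. The terms are orthogonal, so Lemma~\ref{lem:noise} and Eq.~\eqref{eq:centered} yield
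\begin{equation}\label{eq:shadowerr}
\E\big[\Tr(Q\rho^{\otimes q})-\Tr(T\rho^{\otimes k})\big]^2\le\epsilon^2/80.
\end{equation}

\emph{Shot noise.} Expand $Q=\sum_{S\subseteq[s]}Q_S$, where $Q_S$ has $\xi_j$ on $S$ and $\rho$ on $[s]\setminus S$. Inserting $\rho$ does not increase the operator norm. Thus $\E Q_S^2\le r^{|S|}\|T\|^2\openone$ by Lemma~\ref{lem:noise} and Eq.~\eqref{eq:pauli}. The cross terms vanish, which gives
\begin{equation}
\E\Tr(Q^2\rho^{\otimes q})\le4^J(1+r)^s.
\end{equation}
Measure $Q$ on $\lceil80\cdot4^J(1+r)^s/\epsilon^2\rceil=\mathcal O(\Lambda)$ fresh blocks of $q$ copies. Together with Eq.~\eqref{eq:shadowerr}, this shows that the sample mean has mean squared error at most $\epsilon^2/40$. It is within $\epsilon/2$ of $\Tr(T\rho^{\otimes k})$ with probability at least $9/10$.

The median of $\mathcal O(\log(B/\delta))$ independent repetitions is accurate for all $B$ observables with the required probability. Within a repetition the same shadows serve every observable, since a union bound needs no independence between them. This stage costs $\tO(d/r+B\Lambda)$.

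\emph{Cost of the recursive calls.} The calls for a set of size $j$ have order $k-j\ge q$ and accuracy $\epsilon r^{-j/2}/\tO(1)$. By Eq.~\eqref{eq:balance}, their parameter $\Lambda$ is $\tO(r^s/\epsilon^2)$. Since $\eta_i^{-2}=\mathcal O(\Lambda)$, each such call has $\tO(B+\min\{H,\Lambda\})$ observables. By induction, its cost is bounded by Eq.~\eqref{eq:cost}. The same bound holds for the call that estimates $O-T$.

There are $\mathcal O(\log2B)$ calls. Their numbers of observables and inverse accuracies are polynomial in $d$, $B$, $1/\epsilon$ and $\log(1/\delta)$, so the hidden factors remain polylogarithmic at every fixed order. Dividing the failure probability among the stages proves reliability.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:upper}}

If $\beta=d$, use shadows on all $t$ copies with $r=\epsilon^2/(10\cdot2^t)$. By Lemma~\ref{lem:noise}, the estimator $\Tr[O_b(\hat\rho_1\otimes\cdots\otimes\hat\rho_t)]$ has mean squared error at most $\sum_{S\ne\emptyset}r^{|S|}\le\epsilon^2/10$, for every state. Taking medians gives cost $\tO(d/\epsilon^2)=\tO(F_m(d))$.

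If $\beta<d$, apply Proposition~\ref{prop:rec} with $k=t$ and $r=\max\{1,(d\epsilon^2/\beta)^{1/m}\}$. In either case of the maximum,
\begin{equation}
d/r\le F_m(\beta),\qquad \Lambda=r^{m-1}/\epsilon^2=F_m(\beta)/\beta.
\end{equation}
If $H\le B_*$, then $H\le\beta$. Otherwise $\beta\ge B_*$, which by Eq.~\eqref{eq:Bstar} is equivalent to $\beta^2\ge F_m(\beta)$, and so $\Lambda\le\beta$. In both cases $B+\min\{H,\Lambda\}\le2\beta$, and Eq.~\eqref{eq:cost} is $\tO(F_m(\beta))$. \qed

\subsection*{C. Proof of Theorem~\ref{thm:law}}

The lower bound is Theorem~\ref{thm:lower}, proved in Sec.~S4. For the upper bound, a $G$-gate circuit involves at most $n+2G$ qubits and has at most $(n+2G)^{2G}$ wirings. Each gate belongs to a bounded set of constant dimension. Covering each gate to diamond distance $\Delta/G$ gives a finite family $\caF$ that approximates every $G$-gate state to trace-norm error $\Delta$, with $H=\mathcal O(G\log(G/\Delta))$.

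Run Theorem~\ref{thm:upper} for this family with accuracy $\epsilon/2$ and $\delta=1/6$. Since $\beta\le d$, its cost is at most some $N_0=\tO(d/\epsilon^2)$ that does not depend on $\caF$. Choose $\Delta=\epsilon/(6tN_0)$. Replacing $\rho$ by its approximant changes each target value by at most $t\Delta\le\epsilon/2$, and changes the output distribution by at most $N_0\Delta\le1/6$ in total variation. The protocol therefore succeeds on $\rho$ with probability at least $2/3$. Finally, $H=\tO(1)$ for polynomial $G$, and $F_m(\beta)\le(1+H)F_m(\min\{B,d\})$. \qed

\section*{S4. Sample lower bound for adaptive protocols}

\subsection*{A. Proof overview}

We compare a list of states with $\tau$ and bound the average information gained by one measurement, following the many-versus-one method of Ref.~\cite{CCHL}. The use of random subspaces is related to information locking~\cite{HLSW}.

The main step is a bound that holds for every measurement on $q$ copies, although the subspaces are generated by small circuits. A net of such measurements would be too large for a union bound. Instead, we compress each POVM element to a short description in terms of the list itself. This combines the entropy potential of online state learning~\cite{Online} with sample compression~\cite{LW}.

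\subsection*{B. A list of subspaces that hides from $q$ replicas}

Write $\Ent$ for the von Neumann entropy and $D$ for the quantum relative entropy, both with natural logarithms.

\begin{lemma}\label{lem:entropy}
Let $\omega$ maximize the entropy over a convex set of states, and let $\omega'$ belong to that set. For every projector $P$,
\begin{equation}
\Ent(\omega)-\Ent(\omega')\ge\tfrac12\Big(\sqrt{\Tr P\omega}-\sqrt{\Tr P\omega'}\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\omega=(\omega+\omega')/2$. Since $\Ent(\omega)\ge\Ent(\bar\omega)$,
\begin{equation}
\Ent(\omega)-\Ent(\omega')\ge2\Ent(\bar\omega)-\Ent(\omega)-\Ent(\omega')=D(\omega\|\bar\omega)+D(\omega'\|\bar\omega).
\end{equation}
Let $p,p',\bar p$ be the probabilities of $P$ in the three states. Data processing and the classical inequality $\KL(u\|v)\ge\sum_y(\sqrt{u_y}-\sqrt{v_y})^2$ bound the right-hand side below by $(\sqrt p-\sqrt{\bar p})^2+(\sqrt{p'}-\sqrt{\bar p})^2$. This is at least $(\sqrt p-\sqrt{p'})^2/2$.
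\end{proof}

Let $r$ be a power of two with $2\le r\le\sqrt d$, and let $\Pi_0$ project the first $\log_2r$ qubits onto $|0\rangle$. Its rank is $\kappa=d/r$. Given projectors $\Pi_x=U_x\Pi_0U_x^\dagger$ and a state $\omega$ on $\caH^{\otimes q}$, define
\begin{equation}
L_x(\omega)=r^q\Tr(\omega\,\Pi_x^{\otimes q}),\qquad h_x(\omega)=\sqrt{L_x(\omega)}-1.
\end{equation}

\begin{lemma}\label{lem:list}
For every integer $1\le M\le d^{t+1}$, there are circuits $U_1,\dots,U_M$ with $\mathcal O(n^2)$ gates each such that, for every state $\omega$ on $\caH^{\otimes q}$,
\begin{equation}\label{eq:gamma}
\frac1M\sum_{x=1}^Mh_x(\omega)^2=\mathcal O(\gamma),\qquad \gamma:=n^3\Big(\frac rd+\frac{r^q}M\Big).
\end{equation}
\end{lemma}

\begin{proof}
Draw the $U_x$ independently from the approximate $2q$-design in (d).

\emph{A fixed state.} Let $j\le2q$. By Schur--Weyl duality, the Haar average of $(U\Pi_0U^\dagger)^{\otimes j}$ is a scalar on the isotypic component of each Young diagram $\lambda$. This scalar is the ratio of the dimensions of the corresponding representations of $\mathrm U(\kappa)$ and $\mathrm U(d)$. By the hook-content formula, it equals $\prod_{u\in\lambda}(\kappa+c_u)/(d+c_u)$, where the contents satisfy $|c_u|<j$. Together with (d), this gives
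\begin{equation}
\big\|r^j\,\E\,\Pi_x^{\otimes j}-\openone\big\|=\mathcal O(1/\kappa).
\end{equation}
Applying this with $j=q$ and $j=2q$ shows that $\E L_x(\omega)$ and $\E L_x(\omega)^2$ are both $1+\mathcal O(1/\kappa)$. Since $|h_x|\le|L_x-1|$, there is a constant $C$ such that, for every fixed $\omega$ and $\eta>0$,
\begin{equation}\label{eq:tail}
\Pr\{|h_x(\omega)|\ge\eta\}\le p_\eta:=\frac{Cr}{d\eta^2}.
\end{equation}

\emph{Compression.} Fix $0<\eta\le r^{q/2}$. A \emph{word} $w$ is a finite sequence of pairs $(x,\varepsilon)\in[M]\times\{\pm1\}$. Let $\mathcal K_w$ be the set of states that satisfy $\varepsilon h_x\ge2\eta$ for every pair in $w$. Each condition restricts the linear function $L_x$ to a closed interval, so $\mathcal K_w$ is compact and convex. When it is nonempty, let $\omega_w$ be its unique state of maximum entropy. Note that $\omega_w$ depends only on those $U_x$ whose indices occur in $w$.

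Given any state $\omega$, start with the empty word. As long as some $x$ has $|h_x(\omega)|\ge2\eta$ and $|h_x(\omega_w)|<\eta$, append $(x,\operatorname{sgn}h_x(\omega))$ to $w$. The set $\mathcal K_w$ always contains $\omega$. Each step changes $h_x(\omega_w)$ by at least $\eta$. By Lemma~\ref{lem:entropy} with $P=\Pi_x^{\otimes q}$, it lowers $\Ent(\omega_w)$ by at least $\eta^2/(2r^q)$. The process therefore stops after at most
\begin{equation}
k_\eta=\big\lfloor2qr^q\ln d/\eta^2\big\rfloor
\end{equation}
steps. The final word satisfies
\begin{equation}\label{eq:cover}
\{x:|h_x(\omega)|\ge2\eta\}\subseteq\{x:|h_x(\omega_w)|\ge\eta\}.
\end{equation}

\emph{Union bound.} Now fix a word $w$ of length at most $k_\eta$, independently of the circuits, and condition on the circuits that it names. If $\mathcal K_w$ is nonempty, let $Z_w$ count the other indices $x$ with $|h_x(\omega_w)|\ge\eta$. Otherwise put $Z_w=0$. By Eq.~\eqref{eq:tail}, $Z_w$ is a sum of independent indicators with total mean at most $Mp_\eta$. Hence $\E e^{Z_w}\le e^{2Mp_\eta}$, and
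\begin{equation}
\Pr\{Z_w\ge2Mp_\eta+u\}\le e^{-u}.
\end{equation}
There are at most $(2M+1)^{k_\eta}$ such words. Take $u=k_\eta\ln(2M+1)+n$. With probability at least $1-e^{-n}$, Eq.~\eqref{eq:cover} then gives, for all $\omega$ simultaneously,
\begin{equation}\label{eq:levels}
\#\{x:|h_x(\omega)|\ge2\eta\}\le k_\eta+2Mp_\eta+u=\mathcal O\Big(\frac{n^2r^q+Mr/d}{\eta^2}\Big).
\end{equation}
Here we used $\ln(2M+1)=\mathcal O(n)$ and $\eta^2\le r^q$.

For large $n$, some choice of the circuits satisfies Eq.~\eqref{eq:levels} for all $\mathcal O(n)$ values $\eta=2^i/d\le r^{q/2}$ with $i\ge0$. Since $|h_x|\le r^{q/2}$, every index has either $|h_x(\omega)|<2/d$ or $2\eta\le|h_x(\omega)|<4\eta$ for one of these values. Summing Eq.~\eqref{eq:levels} with weights $16\eta^2$ proves Eq.~\eqref{eq:gamma}.
\end{proof}

\subsection*{C. Information gained by a measurement}

For the list in Lemma~\ref{lem:list} and $0<\theta\le1-1/(8t)$, define
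\begin{equation}
\rho_x=(1-\theta)\tau+\theta\,\Pi_x/\kappa.
\end{equation}
To prepare $\rho_x$, start from $\tau$, reset the first $\log_2r$ qubits if a coin of bias $\theta$ shows heads, and apply $U_x$. Thus $\tau$ and all the $\rho_x$ are $c_tn^2$-gate states for a suitable constant $c_t$.

\begin{lemma}\label{lem:kl}
Let $p_0$ and $p_x$ be the outcome distributions of any POVM on $\tau^{\otimes q}$ and $\rho_x^{\otimes q}$. Then $M^{-1}\sum_x\KL(p_0\|p_x)=\mathcal O(\gamma)$. If $r=2$, this average is $\mathcal O(\theta^2\gamma)$.
\end{lemma}

\begin{proof}
We write sums over outcomes; for continuous POVMs they become integrals. For a nonzero element $E_y$, put $\omega_y=E_y/\Tr E_y$. For $S\subseteq[q]$, let $\omega_y^S$ be its marginal on $S$, tensored with $\tau$ on the other copies. Since $d\rho_x=(1-\theta)\openone+\theta r\Pi_x$, the likelihood ratio is
\begin{equation}
\ell:=\frac{p_x(y)}{p_0(y)}=\sum_{S\subseteq[q]}w_SL_x(\omega_y^S),\qquad w_S=\theta^{|S|}(1-\theta)^{q-|S|}.
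\end{equation}
The term $S=\emptyset$ has $L_x=1$, so $\ell\ge(8t)^{-q}$. From $\ln v\ge1-1/v$ with $v=\sqrt\ell$, we obtain
\begin{equation}
\ell-1-\ln\ell\le\big(1+2/\sqrt\ell\,\big)(\sqrt\ell-1)^2=\mathcal O\big((\sqrt\ell-1)^2\big).
\end{equation}
Moreover, $\KL(p_0\|p_x)=\sum_yp_0(y)(\ell-1-\ln\ell)$. By convexity, $(\sqrt\ell-1)^2\le\sum_Sw_Sh_x(\omega_y^S)^2$. Averaging over $x$ and applying Lemma~\ref{lem:list} proves the first claim.

If $r=2$, then $|L_x-1|\le(2^{q/2}+1)|h_x|$. Also $\sum_{S\ne\emptyset}w_S\le q\theta$. The Cauchy--Schwarz inequality gives
\begin{equation}
(\sqrt\ell-1)^2\le(\ell-1)^2\le q\theta\,(2^{q/2}+1)^2\sum_{S\ne\emptyset}w_Sh_x(\omega_y^S)^2,
\end{equation}
whose average over $x$ is $\mathcal O(\theta^2\gamma)$.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:lower}}

Consider a protocol of cost $N$. It makes at most $N$ measurements, each of which can be viewed as a POVM on $q$ copies. Let $\mathbb P_0$ and $\mathbb P_x$ be the distributions of its full record, including its random choices, on $\tau$ and on $\rho_x$.

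The chain rule expresses $\KL(\mathbb P_0\|\mathbb P_x)$ as a sum of one-step divergences, averaged over histories drawn from $\mathbb P_0$. This distribution of histories does not depend on $x$. Lemma~\ref{lem:kl} therefore gives
\begin{equation}\label{eq:chain}
\frac1M\sum_x\KL(\mathbb P_0\|\mathbb P_x)=\mathcal O(N\gamma),\qquad\text{and }\mathcal O(N\theta^2\gamma)\text{ if }r=2.
\end{equation}
Call $x$ \emph{separated} if $|\Tr[O_b(\rho_x^{\otimes t}-\tau^{\otimes t})]|>2\epsilon$ for some $b$. For a correct protocol and a separated $x$, the two records have total variation distance at least $1/3$. Pinsker's inequality then gives $\KL(\mathbb P_0\|\mathbb P_x)\ge2/9$. It remains to separate a constant fraction of the list with $\fB=\min\{B,d\}$ observables. Any further observables are set to zero.

\emph{The term $\fB/\epsilon^2$.} Take $r=2$, $M=\fB$, $\theta=3\epsilon$ and $O_x=(2\Pi_x-\openone)\otimes\openone^{\otimes(t-1)}$. The expectation of $O_x$ is $3\epsilon$ on $\rho_x$ and zero on $\tau$, so every $x$ is separated. Since $\gamma=\mathcal O(n^3/\fB)$, Eq.~\eqref{eq:chain} gives $N=\Omega(\fB/(n^3\epsilon^2))$.

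\emph{The dimension-dependent term.} Put $r_0=(d\epsilon^2/\fB)^{1/m}$. The first term of $F_m(\fB)$ equals $d/r_0=r_0^{m-1}\fB/\epsilon^2$. If $m=1$ or $r_0<2$, the previous bound already suffices. Otherwise, let $r$ be the largest power of two not exceeding $r_0$, so that $2\le r\le\sqrt d$. Set
\begin{equation}
\theta=1-\frac1{8t},\qquad
K=\max\Big\{1,\Big\lfloor\frac1{72\epsilon^2\ln(8d^t)}\Big\rfloor\Big\},\qquad
M=\fB K\,\frac{r^t}2.
\end{equation}
Since $\fB K\le\fB/\epsilon^2\le d$, Lemma~\ref{lem:list} applies.

Divide the list into $\fB$ groups, and each group into $K$ blocks of size $r^t/2$. Let $P_{b,j}$ project onto the span of the ranges of $\Pi_x^{\otimes t}$ over all $x$ in block $j$ of group $b$. Its rank is at most $(r^t/2)\kappa^t=d^t/2$. For every $x$ in that block,
\begin{equation}\label{eq:gap}
\Tr\big[P_{b,j}(\rho_x^{\otimes t}-\tau^{\otimes t})\big]\ge\theta^t-\tfrac12\ge\tfrac38.
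\end{equation}
Let $O_b=6\epsilon\sum_{j=1}^K\varepsilon_jP_{b,j}$, with independent uniform signs. If $K=1$, then $\|O_b\|\le1$. If $K>1$, (b) gives $\Pr\{\|O_b\|>1\}\le2d^te^{-1/(72\epsilon^2K)}\le1/4$.

Fix $x$ in block $j$ of group $b$, and condition on all signs except $\varepsilon_j$. By Eq.~\eqref{eq:gap}, at least one value of $\varepsilon_j$ gives a gap of magnitude at least $6\epsilon\cdot3/8>2\epsilon$. With probability at least $1/4$, therefore, $\|O_b\|\le1$ and $x$ is separated. Averaging over the group shows that some choice of signs has $\|O_b\|\le1$ and separates at least a quarter of the group. Fix such a choice for every $b$.

Finally, $K=\Omega(1/(n\epsilon^2))$ and $r>r_0/2$, so
\begin{equation}
\frac{r^q}M=\frac2{\fB Kr^{m-1}}=\mathcal O\Big(\frac{n\epsilon^2}{\fB r_0^{m-1}}\Big)=\mathcal O\Big(\frac{nr_0}d\Big).
\end{equation}
Thus $\gamma=\mathcal O(n^4r_0/d)$, and Eq.~\eqref{eq:chain} gives $N=\Omega(d/(n^4r_0))$. Choosing the harder of the two constructions proves the theorem. \qed

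\section*{S5. Sample lower bound without feedback}

We prove Theorem~\ref{thm:nonadaptive} by an indexing argument. The name of the relevant linear observable is split into $q$ shares, and each copy reveals at most one share.

Reserve $\lceil\log_2(q+1)\rceil$ qubits for a flag, and let $d'=\Theta(d)$ be the remaining dimension. In dimension $d'$, take the list of Lemma~\ref{lem:list} with $r=2$ and $M=d'$, indexed by $\mathbb Z_{d'}$. In this section $\tau=\openone/d'$, and $\theta=3(q+1)^{q+1}\epsilon\le1/2$. For $z\in\mathbb Z_{d'}^q$, put $x(z)=z_1+\cdots+z_q$ and
\begin{equation}
\varrho(z,\sigma)=\frac1{q+1}\Big(|0\rangle\langle0|\otimes\sigma+\sum_{i=1}^q|i\rangle\langle i|\otimes|z_i\rangle\langle z_i|\Big).
\end{equation}
For $\sigma=\tau$ or $\sigma=\rho_{x(z)}$, this is an $\mathcal O(n^2)$-gate state. On $q+1\le t$ copies define
\begin{equation}
O=\sum_z\Big(\bigotimes_{i=1}^q|i\rangle\langle i|\otimes|z_i\rangle\langle z_i|\Big)\otimes\Big(|0\rangle\langle0|\otimes(2\Pi_{x(z)}-\openone)\Big),
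\end{equation}
and extend it by the identity to $t$ copies. The summands have orthogonal supports, so $\|O\|\le1$. Its expectation is zero on $\varrho(z,\tau)$ and $\theta/(q+1)^{q+1}=3\epsilon$ on $\varrho(z,\rho_{x(z)})$. For every $z$, the records of a correct protocol on these two states thus have relative entropy at least $2/9$.

Fix one $q$-copy POVM. Both inputs are mixtures, with the same weights, over patterns of $q$ flags. By joint convexity, the relative entropy of the outcomes is at most its average over these patterns.

A pattern with no flag $0$ contributes nothing, because the two inputs then coincide. In any other pattern, some flag $i\in[q]$ is absent. The measurement then reduces to a POVM on at most $q$ copies of $\sigma$ that depends only on the shares $z_j$ with $j\ne i$. For uniformly random $z$, the index $x(z)$ is still uniform given those shares. By Lemma~\ref{lem:kl}, the relative entropy averaged over $z$ is $\mathcal O(\theta^2n^3/d)$.

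Conditional on the random choices of a nonadaptive protocol, its POVMs do not depend on $z$, and its outcomes are independent for each fixed input state. Relative entropies therefore add over the at most $N$ measurements. Hence $2/9=\mathcal O(N\epsilon^2n^3/d)$, which gives $N=\Omega(d/(n^3\epsilon^2))$. \qed

\end{document}
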